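# Positive Solutions of the Algorithmic Chain Rule: a Classification on a Turing Cone under Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Baudot, Quax, and Forré showed that the chain rule produces information diagrams for Kolmogorov complexity as it does for Shannon entropy. For probability distributions, the chain rule also singles out entropy. We ask what it singles out for strings.

Consider functions of a string and an oracle that, up to logarithmic errors, are invariant under computable re-encodings, satisfy the chain rule, and have nonnegative mutual information. Under the axiom of determinacy, we prove that every such function agrees on a Turing cone, at the same precision, with a unique summable nonnegative combination of generalized Kolmogorov complexities. There is one such complexity for each non-self-dual pointclass that contains the open sets, is closed under finite unions and intersections, and has the reduction property. No computability, counting, or normalization hypothesis is used.

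For Borel functions, no additional axiom is needed, and the summands are the Kolmogorov complexities relative to the transfinite iterates of the Turing jump. Beyond the Borel sets, new summands appear. In both settings, every such function satisfies all linear information inequalities on a cone, up to logarithmic error.

## 1 Introduction

Hu's theorem [5] represents entropy, mutual information, and interaction information as the measures of regions in a Venn diagram. Lang, Baudot, Quax, and Forré [8] showed that it rests only on the chain rule

$$F(XY)=F(X)+X.F(Y)$$

for a commutative, idempotent monoid acting by conditioning. Their main new example is Kolmogorov complexity, and they leave open which further functions obey a chain rule.

For probability distributions, much is known. The chain rule is the cocycle equation of information cohomology, and under nondegeneracy assumptions its measurable solutions are the multiples of Shannon entropy [1, 19]. The standard axiomatizations of Kolmogorov complexity are of a different kind: they assume semicomputability and a bound on the number of simple strings [11, 16]. Without such hypotheses, Levin showed that invariant, informationally correct functions are at most a constant multiple of complexity [9, Theorem 5].

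In this work, we classify the invariant solutions of the chain rule for strings that have nonnegative mutual information. We work at logarithmic precision, allow oracles as conditions, and identify two functions if they agree relative to all sufficiently strong oracles. Assuming determinacy for the sets involved, every solution has the form

$$F\approx\sum_\Gamma c_\Gamma K_\Gamma,\qquad c_\Gamma\ge0,\qquad \sum_\Gamma c_\Gamma<\infty .$$

Here $\Gamma$ ranges over abstract notions of semidecidability, and $K_\Gamma$ is the optimal description length for decoders whose graph lies in $\Gamma$. The axioms say nothing about short descriptions, so the decoders have to be recovered from the chain rule.

The closest results in form are the uniform cases of Martin's conjecture [12, 15], Becker's description of jump operators by pointclasses [2], and its many-one refinement by Kihara and Montalbán [7]. These classify operators up to reducibility. Our functions are real-valued and only approximately invariant, and we determine their values. The main tool is a recognition theorem for pointclasses, Theorem 4.5, which builds on work of Steel and Van Wesep [13, 14, 17, 18].

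Section 2 states the axioms and the facts on determinacy that we use. Section 3 contains the classification and its consequences. Section 4 explains how a solution gives rise to a notion of semidecidability. Section 5 is a discussion, and the appendices contain the proofs.

### Preliminaries and Notation

We work in ZF with dependent choice. Binary strings are identified with natural numbers, $|x|$ is the length of $x$, and $\lg n:=\log_2(n+2)$. Tuples of strings are encoded as in [8, Section 4.1].

An *oracle* is an element of $\mathcal O:=\mathbb N^{\mathbb N}$, which carries the product topology. The oracle $(x,A)$ is $A$ with the entry $x$ put in front. Countable families of oracles, continuous maps, and strategies are coded by single oracles. Continuous maps are defined on all of $\mathcal O$ unless stated otherwise.

We write $K(x\mid A)$ for prefix-free complexity with oracle $A$. We write $d(B\mid A)\in\mathbb N\cup\{\infty\}$ for the length of a shortest self-delimiting program that computes $B$ from $A$.

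In an estimate with a variable oracle $Y$, the symbol $O^*(h)$ means $O(h+d(Z\mid Y))$ for some fixed oracle $Z$. Such an estimate concerns the *Turing cone* of all $Y$ that compute $Z$. It is uniform in additional string conditions, since $d(Z\mid y,Y)\le d(Z\mid Y)+O(1)$.

## 2 Preliminaries on Cocycles and Determinacy

### 2.1 Information Functions on Strings

**Definition 2.1 (Cocycle).** A function $F:\{0,1\}^*\times\mathcal O\to\mathbb R$ is a *cocycle* if the following hold, with constants independent of the strings and oracles.

1. *Invariance.* Let $M,N$ be oracle machines. If $M(x,A)=y$ and $N(y,A)=x$, then
$$F(x\mid A)=F(y\mid A)+O_{M,N}(\lg(|x|+|y|)).$$
If $M(A)=B$ and $N(B)=A$, then
$$F(x\mid A)=F(x\mid B)+O_{M,N}(\lg|x|).$$
2. *Chain rule.* $F(x,y\mid A)=F(x\mid A)+F(y\mid x,A)+O(\lg(|x|+|y|))$.

A cocycle is *positive* if its mutual information satisfies

$$F(x\mid A)-F(x\mid y,A)\ge -O(\lg(|x|+|y|)).$$

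We write $F\approx G$ if $F(x\mid Y)=G(x\mid Y)+O^*(\lg|x|)$.

Modulo logarithmic terms, every cocycle has information diagrams by [8, Corollary 3.3]. For each fixed oracle $W$, the function $K(x\mid W,A)$ is a positive cocycle. The relation $\approx$ identifies all of these with $K$.

**Lemma 2.2 (See Proof 1).** *Let $F$ be a cocycle and $|x|,|y|\le n$. With constants depending only on those of Definition 2.1:*

1. $F(x\mid A)+F(y\mid x,A)=F(y\mid A)+F(x\mid y,A)+O(\lg n)$;
2. $|F(x\mid A)|=O(|x|+1)$;
3. $|F(x\mid A)-F(y\mid B)|=O\big(K(x\mid y,A)+K(y\mid x,A)+d(A\mid B)+d(B\mid A)+\lg n\big)$.

### 2.2 Games and Wadge Reducibility

In a *game*, players I and II alternately choose natural numbers, with I moving first, so that each builds an oracle. A strategy is a continuous map from the opponent's oracle to one's own. A strategy for I is a *contraction*: the first $m+1$ entries of its output depend only on the first $m$ entries of its input.

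**Assumption 2.3.** We fix a $\sigma$-algebra $\mathbf C$ on $\mathcal O$ that contains the Borel sets and is closed under Borel preimages. We assume that every game with payoff set in $\mathbf C$ is determined. All cocycles are assumed to be $\mathbf C$-measurable in the oracle.

By Martin's theorem [10], one can take the Borel sets in ZFC. Under projective determinacy, one can take any $\mathbf\Delta^1_k$. Under the axiom of determinacy (AD), one can take all sets, and then measurability is no restriction.

Write $T\le S$ if $T=g^{-1}(S)$ for a continuous $g$. For a family $\Gamma$ of sets, let $\check\Gamma$ be the family of their complements, and put $\Delta_\Gamma:=\Gamma\cap\check\Gamma$.

The family $\Gamma$ has *separation* if any two disjoint members are separated by a set in $\Delta_\Gamma$. It has *reduction* if for all $T_0,T_1\in\Gamma$ there are disjoint sets $T_i'\subseteq T_i$ in $\Gamma$ with the same union.

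**Theorem 2.4 (Wadge, Martin–Monk, Steel, Van Wesep [13, 17, 18]).** *For $S,T\in\mathbf C$:*

- **(W1)** *$T\le S$ or $S\le T^c$.*
- **(W2)** *The strict part of $\le$ is well-founded on $\mathbf C$.*
- **(W3)** *If $S\le S^c$, there is a countable clopen partition of $\mathcal O$ on each piece of which $S$ agrees with a set strictly below $S$.*
- **(W4)** *If $S\not\le S^c$ and $\Gamma=\{T:T\le S\}$ contains the clopen sets, then exactly one of $\Gamma,\check\Gamma$ has separation.*

These facts are usually stated under AD. Their proofs are local and need only Assumption 2.3; compare [7, Section 1.3]. By the Banach–Mazur game, continuous preimages of sets in $\mathbf C$ also have the Baire property.

### 2.3 Variables and Algebras

An *$n$-bit variable* is a partial function $\xi:\mathcal O\dashrightarrow\{0,1\}^n$ whose fibres lie in $\mathbf C$. Other finite targets are coded by strings.

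An *algebra* is a nonempty family $\mathcal A\subseteq\mathbf C$ closed under complements, finite unions, and continuous preimages. A total variable *belongs to* $\mathcal A$ if its fibres do.

A variable $\xi$ is *weakly in $\mathcal A$ on* $X\subseteq\operatorname{dom}\xi$ if $\xi\circ g$ belongs to $\mathcal A$ for every continuous $g:\mathcal O\to X$. We omit $X$ when it is the whole domain.

## 3 A Classification of Positive Cocycles

### 3.1 Semidecidability Classes and their Complexities

**Definition 3.1 (Semidecidability Class).** A *semidecidability class*, or simply a *class*, is a family $\Gamma=\{T:T\le S\}$, with $S\in\mathbf C$ and $S\not\le S^c$, that contains the open sets, is closed under finite unions and intersections, and has reduction. A *$\Gamma$-variable* is a variable with fibres in $\Gamma$.

Reduction expresses the possibility of running two searches and keeping the one that succeeds first. Examples are the families $\mathbf\Sigma^0_\alpha$, as well as $\mathbf\Pi^1_1$ and $\mathbf\Sigma^1_2$ when they lie in $\mathbf C$ [6]. For every class $\Gamma$, the family $\Delta_\Gamma$ is an algebra, and every $\Gamma$-variable is weakly in it.

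**Definition 3.2 ($\Gamma$-Complexity).** A function $k:\{0,1\}^*\times\mathcal O\to\mathbb N\cup\{\infty\}$ is a *$\Gamma$-complexity* if it has the following properties.

- **(K1)** *Decodability.* There are $n$-bit $\Gamma$-variables $\psi_{p,n}$ such that, whenever $k(x\mid A)<\infty$, we have $x=\psi_{p,|x|}(A)$ for a string $p$ of length $k(x\mid A)$.
- **(K2)** *Optimality.* For each sequence $(\varphi_i)$ of variables weakly in $\Delta_\Gamma$, there is an oracle $Z$ such that for all $i$, all $Y$, and all $A\in\operatorname{dom}\varphi_i$,
$$k(\varphi_i(A)\mid Y)\le K(i\mid Y)+d(A\mid Y)+d(Z\mid Y)+O(1).$$

For the open sets, $K$ itself is an example. Description complexity with $\Pi^1_1$ decoders was studied by Hjorth and Nies [4].

**Proposition 3.3 (See Proof 2).**

1. *The classes are well-ordered by inclusion, and $\Lambda\subsetneq\Gamma$ implies $\Lambda\subseteq\Delta_\Gamma$.*
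2. *Every class has a $\Gamma$-complexity $K_\Gamma$ that is a positive cocycle with constants independent of $\Gamma$.*
3. *We have $K_\Gamma(x\mid Y)\le|x|+O^*(\lg|x|)$. If $\Lambda\subseteq\Gamma$, then $K_\Gamma(x\mid Y)\le K_\Lambda(x\mid Y)+O^*(\lg|x|)$. Any two $\Gamma$-complexities are equivalent under $\approx$.*

In infinite sums, the representatives $K_\Gamma$ are always taken to be positive cocycles with uniform constants.

### 3.2 A Formulation of the Classification

**Theorem 3.4 (Classification; See Proof 8).** *Under Assumption 2.3, let $F$ be a positive cocycle. There is a unique family of numbers $c_\Gamma\ge0$, indexed by the semidecidability classes, such that $\sum_\Gamma c_\Gamma<\infty$ and*

$$F\approx\sum_\Gamma c_\Gamma K_\Gamma .$$

*Conversely, every such sum is a positive cocycle. Up to $\approx$, it does not depend on the representatives $K_\Gamma$.*

*Sketch of Proof.* We measure how much information a cocycle assigns to the values of a variable. Unless the cocycle is trivial, there is a first place in the Wadge hierarchy where this amount is not negligible. The chain rule forces a semidecidability class $\Gamma$ to occur there. On variables that count events in $\Gamma$, the cocycle is a multiple of $K_\Gamma$. We subtract this multiple and continue transfinitely. Positivity makes the coefficients nonnegative and summable.

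Without positivity, we still obtain a leading term.

**Theorem 3.5 (See Proof 9).** *Under Assumption 2.3, let $F\not\approx0$ be any cocycle. There are a unique class $\Gamma$ and a unique $c\ne0$ such that either $F\approx cK_\Gamma$ or, for some class $\Gamma'\supsetneq\Gamma$,*

$$F(x\mid Y)=cK_\Gamma(x\mid Y)+O^*\big(K_{\Gamma'}(x\mid Y)+\lg|x|\big).$$

### 3.3 Consequences for Borel Cocycles and Information Diagrams

Let $A^{(\alpha)}$ be the $\alpha$-th Turing jump of $A$, taken along a fixed presentation of the countable ordinal $\alpha$.

**Corollary 3.6 (ZFC; See Proof 10).** *The classes consisting of Borel sets are exactly the $\mathbf\Sigma^0_{1+\alpha}$ for $\alpha<\omega_1$. Hence every positive Borel cocycle is equivalent to a unique summable nonnegative combination $\sum_{\alpha<\omega_1}c_\alpha K_\alpha$, where $K_\alpha(x\mid A)\approx K(x\mid A^{(\alpha)})$.*

Under AD, the jumps do not exhaust the solutions. By uniqueness, $K_{\mathbf\Pi^1_1}$ is equivalent to no such combination.

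Hu's theorem transfers the identities of Shannon's theory to every cocycle. The classification transfers the linear inequalities, including the non-Shannon ones, to every positive cocycle on a cone.

**Corollary 3.7 (See Proof 11).** *Under Assumption 2.3, let $F$ be a positive cocycle. Suppose that $\sum_I\lambda_IH(X_I)\ge0$ for all finitely valued random variables $X_1,\dots,X_m$. Then, for all strings $x_1,\dots,x_m$ of total length $n$,*

$$\sum_I\lambda_IF(x_I\mid Y)\ge-O^*(\lg n).$$

## 4 From Cocycles to Semidecidability Classes

### 4.1 Null Families and Counters

Fix a cocycle $D$, which need not be positive.

**Definition 4.1 (Size, Iterates, Witnesses).** The *size* of a variable $\xi$ is

$$\|\xi\|:=\inf_Z\ \sup_{A\in\operatorname{dom}\xi,\ B\in\mathcal O}|D(\xi(A)\mid Z,A,B)|,$$

where an empty supremum is $0$. The *iterates* of a total variable $\eta$ are the concatenations

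$$\eta^N(A):=x_1\cdots x_N,\qquad x_i:=\eta(x_{i-1},\dots,x_1,A).$$

We call $\eta$ a *witness of sign* $s=\pm1$ if there are $\delta>0$ and $Z$ with $sD(\eta^N(A)\mid Z,A)\ge\delta N$ for all $N\ge1$ and all $A$.

A family of total variables is *stable* if it is closed under iteration and precomposition with continuous maps. The variables belonging to an algebra form a stable family.

**Lemma 4.2 (See Proof 3).** *The following hold with constants depending only on $D$.*

1. *For every sequence of $n_i$-bit variables $\xi_i$,*
$$|D(\xi_i(A)\mid Y)|\le\|\xi_i\|+O^*\big(K(i\mid Y)+d(A\mid Y)+\lg n_i\big).$$
2. *For an $n$-bit variable, $\|\xi\|\le\sup_g\|\xi\circ g\|+O(\lg n)$, where $g$ ranges over the continuous maps into $\operatorname{dom}\xi$.*
3. *There is a constant $C_0$ such that, for every stable family, the following are equivalent:*
   - *(a) its $n$-bit members have size at most $C_0\lg n$;*
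   - *(b) its $n$-bit members have size $o(n)$, uniformly;*
   - *(c) it contains no witness.*

We call such a family *null for $D$*.

By part 1 and condition (b), the cocycles for which a given stable family is null form a vector space. This space is also closed under absolutely summable combinations of cocycles with uniform constants. Indeed, by Lemma 2.2, a sufficiently late tail contributes at most $\varepsilon(n+1)$. If $D\approx0$, every stable family is null.

A *$\Gamma$-counter* is a total $n$-bit variable $\kappa$, read as a binary integer in $[0,2^n)$, such that all sets $\{\kappa\ge a\}$ lie in $\Gamma$. The model is the number of halting programs of bounded length. For that model, parts 2 and 3 below are familiar; see [21].

**Lemma 4.3 (See Proof 4).** *Let $\Gamma$ be a class.*

1. *The $\Gamma$-counters form a stable family.*
2. *For every sequence of pairs $(\kappa_i,\lambda_i)$ of $\Gamma$-counters, the values $a=\kappa_i(Y)$ and $b=\lambda_i(Y)$ satisfy*
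$$\min\{K_\Gamma(a\mid b,Y),\,K_\Gamma(b\mid a,Y)\}=O^*(K(i\mid Y)+1).$$
3. *There are $n$-bit $\Gamma$-counters $\omega_n^\Gamma$ with $K_\Gamma(\omega_n^\Gamma(Y)\mid Y)=n+O^*(\lg n)$.*

Thus the $\Gamma$-counters are not null for $K_\Gamma$. By (K2), the algebra $\Delta_\Gamma$ is null for $K_\Gamma$, and hence so are the $\Lambda$-counters for every class $\Lambda\subsetneq\Gamma$.

### 4.2 Saturated Algebras

**Definition 4.4 (Saturation).** An algebra $\mathcal A$ *glues along* a partition of $\mathcal O$ if every total variable that is weakly in $\mathcal A$ on each piece belongs to $\mathcal A$. It is *saturated* if it glues along all countable clopen partitions and all finite partitions into sets from $\mathcal A$.

**Theorem 4.5 (Recognition; See Proof 5).** *Under Assumption 2.3, every saturated algebra $\Delta\ne\mathbf C$ equals $\Delta_\Gamma$ for a semidecidability class $\Gamma$.*

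The arguments for intersections and reduction follow Steel and Van Wesep [13, 14, 17]. Closure under unions is the delicate part. Steel studied it when $\Delta$ is closed under real quantifiers [14], a hypothesis we do not have. We obtain it from a fixed-point argument based on a partition of $\mathbb F_3^3$ into three sets that contain no line.

### 4.3 The Leading Term of a Cocycle

**Proposition 4.6 (See Proof 6).** *If $D\not\approx0$, there is a class $\Gamma$ such that $\Delta_\Gamma$ is null for $D$ and the $\Gamma$-counters are not.*

**Proposition 4.7 (See Proof 7).** *Suppose that $\Delta_\Gamma$ is null for $D$. Then*

$$|D(x\mid Y)|=O^*\big(K_\Gamma(x\mid Y)+\lg|x|\big),\tag{1}$$

*and there is a unique $c\in\mathbb R$ such that the $\Gamma$-counters are null for $D-cK_\Gamma$.*

## 5 Discussion

### 5.1 Major Findings: Information Functions as Mixtures of Description Lengths

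Under AD, the positive cocycles modulo $\approx$ form the positive cone of an $\ell^1$-space. Its extreme rays correspond to the semidecidability classes. Each region of an information diagram is a fixed linear combination of joint terms. On a cone and at logarithmic precision, every positive cocycle therefore has diagrams that are a fixed mixture of generalized Kolmogorov diagrams.

### 5.2 The Cohomological Context

In probabilistic information cohomology, a cocycle depends only on a probability law, and one generator results. A function of strings can also depend on the means available for decoding. Theorem 3.4 shows that, under its hypotheses, this is the only additional freedom.

### 5.3 Unanswered Questions and Future Directions

**Signed cocycles.** Without positivity, we identify only the leading term. We do not know which transfinite sequences of coefficients can occur.

**Other precisions.** Lemma 4.2 uses the convergence of $\sum_j2^{-j}\lg(2^j)$. Our argument does not cover axioms with arbitrary $o(n)$ errors. It also does not distinguish versions of complexity that differ by logarithmic terms.

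### 5.4 Conclusion

Under determinacy, on a cone, and up to logarithmic error, an invariant function on strings that obeys the chain rule and has nonnegative mutual information is a weighted sum of shortest description lengths.

## A Proofs for Sections 2 and 3.1

**Proof 1 for Lemma 2.2.** For part 1, apply the chain rule to $(x,y)$ and to $(y,x)$, and use invariance.

The chain rule for two empty strings gives $F(\epsilon\mid A)=2F(\epsilon\mid A)+O(1)$. By invariance, $F$ is therefore bounded on strings of length at most one. Let $m_j$ be the supremum of $|F(x\mid A)|$ over all $A$ and all $|x|\le2^j$. Cutting strings in half gives $m_{j+1}\le2m_j+O(j+1)$, so $m_j=O(2^j)$. This is part 2.

By parts 1 and 2, adding a string $p$ to the condition changes $F(x\mid A)$ by $O(|p|+\lg n)$. Let $p$ consist of shortest programs for the four translations in part 3. Fixed machines then translate between $x$ and $y$ over $(p,A)$, and between $(p,A)$ and $(p,B)$. Invariance gives part 3. ∎

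**Proof 2 for Proposition 3.3.**

*The order.* Let $S$ generate $\Gamma$ and let $T$ generate $\Lambda$. Suppose that $T\notin\Delta_\Gamma$ and $S\notin\Delta_\Lambda$. By (W1), each of $S,T$ reduces to the other or to its complement. Neither reduces to its own complement, so $\Lambda=\Gamma$ or $\Lambda=\check\Gamma$. Reduction for a family implies separation for its dual, so (W4) excludes the second case. Part 1 now follows from (W2).

*Listing.* Reduction extends by induction to finite families. Given finitely many sets $T_x\in\Gamma$, there are therefore $\Gamma$-variables $e_1,e_2,\dots$ that list, at each $A$, the indices $x$ with $A\in T_x$ without repetition. To define $e_{j+1}$ on $\{e_1=x_1,\dots,e_j=x_j\}$, reduce the remaining sets.

Apply (K2) to these listings. For any $\Gamma$-complexity $k$ and any sequence of families $(T^i_x)_{|x|=n_i}$ in $\Gamma$, we obtain, whenever $A\in T_x^i$,

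$$k(x\mid Y)\le\log_2\#\{\tilde x:A\in T^i_{\tilde x}\}+O^*\big(K(i\mid Y)+d(A\mid Y)+\lg n_i\big).\tag{2}$$

Using (K1), put

$$N_t(x):=\{A:\psi_{p,|x|}(A)=x\text{ for some }|p|\le t\}\in\Gamma .$$

This set contains $A$ whenever $k(x\mid A)\le t$. For each $A$, fewer than $2^{t+1}$ strings $x$ of a given length satisfy $A\in N_t(x)$.

*Construction.* Regard an oracle $B$ as a tuple $(B_x)_{|x|=n}$. Let $u_n$ be the first listing variable of the family of sets $\{B:B_x\in S\}$. We claim that every $n$-bit variable $\varphi$ weakly in $\Delta_\Gamma$ is extended by $u_n\circ g$ for some continuous $g$.

Fix $x$. Let I play $A$ and II play $B$. Player II wins if $A\notin\operatorname{dom}\varphi$, or if $\varphi(A)=x\Leftrightarrow B\in S$. A winning strategy $h$ for I would map into $\operatorname{dom}\varphi$ and give $S^c=\{\varphi\circ h=x\}\in\Delta_\Gamma$, which is impossible. So II has a winning strategy $g_x$, and $g=(g_x)_x$ proves the claim.

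Define

$$k(x\mid A):=\min\{d(B\mid A):u_{|x|}(B)=x\}.$$

The claim gives (K2) with an absolute constant: let $Z$ code the maps $g$ belonging to the $\varphi_i$. Each program $p$ defines a partial continuous map $\Phi_p$ with Borel domain. The variable $u_n\circ\Phi_p$ is weakly in $\Delta_\Gamma$, so it extends to a $\Gamma$-variable $\psi_{p,n}$. This gives (K1). The function $k$ is $\mathbf C$-measurable, and

$$k(x\mid A)\le k(x\mid B)+d(B\mid A)+O(1).\tag{3}$$

*The cocycle properties.* We follow the Kolmogorov–Levin argument [20]. It uses (2) for countably many families, so one oracle $Z$ serves for all of them. Assume $d(Z\mid A)=O(1)$. Singleton families give $k(x\mid A)=O(|x|+1)$.

Put $n=|x|+|y|$, $s=k(x\mid A)$, $t=k(y\mid x,A)$, and $r=k(x,y\mid A)$. Let $\tilde x,\tilde y$ range over strings of lengths $|x|,|y|$. Each condition on $A$ below lies in $\Gamma$.

- At most $2^{s+t+2}$ pairs satisfy $A\in N_s(\tilde x)$ and $(\tilde x,A)\in N_t(\tilde y)$. Hence $r\le s+t+O(\lg n)$.
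- Call $\tilde y$ a partner of $\tilde x$ if $A\in N_r(\tilde x,\tilde y)$. Choose $m$ so that $x$ has between $2^m$ and $2^{m+1}$ partners. Then $t\le m+O(\lg n)$. At most $2^{r+1-m}$ strings have at least $2^m$ partners, so $s\le r-m+O(\lg n)$.
- If $y=M(x,A)$, then $y$ is one of at most $2^{s+1}$ strings $M(\tilde x,A)$ with $A\in N_s(\tilde x)$. Hence $k(y\mid A)\le s+O_M(\lg n)$.

Together with (3), these estimates show that $K_\Gamma(x\mid A):=k(x\mid Z,A)$ is a positive cocycle with constants independent of $\Gamma$. It inherits (K1) and (K2). This proves part 2.

For part 3, apply (K2) to the constant variables, and then to the decoders of the other complexity. ∎

## B Proofs for Section 4

**Proof 3 for Lemma 4.2.** For part 1, choose $Z_i$ attaining $\|\xi_i\|$ up to $1$, and let $Z$ code all $Z_i$. Take $B=Y$ and compare the oracles $(Z_i,A,Y)$ and $Y$ by Lemma 2.2.

For the other parts, we first make an observation. For a total $n$-bit variable $\eta$,

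$$|D(\eta(A)\mid Z,A)|\ge v\ \text{ for all }A\quad\Longrightarrow\quad\|\eta\|\ge v-O(\lg n).\tag{4}$$

Indeed, test a candidate $Z'$ in the definition of size with $A=Z'$ and $B=Z$.

Next, we adapt the argument of Martin's cone theorem. We claim that for a sufficiently large constant $C_1$ and all $v\ge0$, the inequality $\|\xi\|>v+C_1\lg n$ yields a continuous $g$ into $\operatorname{dom}\xi$, a sign $s$, and an oracle $Z$ with

$$sD(\xi(g(A))\mid Z,A)>v\quad\text{for all }A.\tag{5}$$

Put $u=v+\frac12C_1\lg n$. For each sign $s$, let I play $P$ and II play a pair $(A,B)$. Player II wins if $A\in\operatorname{dom}\xi$ and $sD(\xi(A)\mid P,A,B)>u$.

Suppose I wins both games, and let $Z$ code both strategies. Let II play $(A,(Z,B))$ with $A\in\operatorname{dom}\xi$. The resulting play and $(Z,A,B)$ compute each other by fixed programs. Thus $\|\xi\|\le u+O(\lg n)$, a contradiction for large $C_1$.

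So II wins one of the games, with a strategy coded by some $Z$. Let I play $(Z,A)$, and let $g(A)$ be the first component of the response. This play and $(Z,A)$ compute each other by fixed programs, which gives (5).

Part 2 follows from (4) and (5). In part 3, (a) implies (b) trivially, and (b) implies (c) by (4).

Suppose that (a) fails for $\xi$. Take $\eta=\xi\circ g$ from (5) with $v=(C_0-C_1)\lg n$, and put

$$v_N:=\inf_A\ sD(\eta^N(A)\mid Z,A).$$

We have $\eta^{N+M}(A)=\eta^N(A)\,\eta^M(x_N,\dots,x_1,A)$. The chain rule and Lemma 2.2 therefore give

$$v_{N+M}\ge v_N+v_M-O(\lg((N+M)n)).$$

Split $N$ along a balanced binary tree of height $h=\lceil\log_2N\rceil$. The total loss is

$$O\Big(\sum_{i<h}2^i(h-i+\lg n)\Big)=O(N\lg n).$$

For large $C_0$, we obtain $v_N\ge N$ for all $N$. Hence $\eta$ is a witness, and (c) fails. ∎

**Proof 4 for Lemma 4.3.** Precomposition with continuous maps preserves counters. For iterates, $\kappa^{N+1}(A)\ge xy$ with $|x|=n$ holds exactly when

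$$\kappa(A)>x,\qquad\text{or}\qquad\kappa(A)\ge x\ \text{ and }\ \kappa^N(x,A)\ge y.$$

Part 1 follows by induction.

For part 2, list the events $\{\kappa_i\ge a\}$ and $\{\lambda_i\ge b\}$ together, as in Proof 2. Where $\{\kappa_i\ge a\}$ is listed, let $\varphi_{i,a}$ be the largest $b$ whose event was listed before it, or $0$ if there is none. This is a $\Gamma$-variable. Define $\varphi'_{i,b}$ symmetrically. For the true values $a,b$ at $Y$, one of the two events is listed later than the other. Hence $b=\varphi_{i,a}(Y)$ or $a=\varphi'_{i,b}(Y)$, and (K2) applies.

For part 3, put

$$\omega_n^\Gamma(Y):=\#\{x:|x|=n,\ Y\in N_{n-1}(x)\}<2^n.$$

The first $n$-bit string $x$ that is not counted has $K_\Gamma(x\mid Y)\ge n$. On each fibre of $\omega_n^\Gamma$, this string is determined by a fixed number of listing variables, so it is weakly in $\Delta_\Gamma$ there. By (K2), $K_\Gamma(x\mid\omega_n^\Gamma(Y),Y)=O^*(\lg n)$. Lemma 2.2 gives the lower bound, and Proposition 3.3 gives the upper bound. ∎

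The next lemma isolates the Martin–Monk type argument behind Steel's separation theorem [13].

**Lemma B.1.** *Let $\Delta$ be an algebra and let $X_0,X_1\in\mathbf C$ be disjoint. Suppose that $\mathcal O$ is covered by the domains of finitely many one-bit variables $\varphi_k$. Suppose that each $\varphi_k$ is weakly in $\Delta$ and takes the value $i$ on all of $X_i$, for $i=0,1$. Then a set in $\Delta$ separates $X_0$ from $X_1$.*

*Proof.* Suppose not, and let $\varphi$ be a one-bit variable weakly in $\Delta$. Let I play $B$ and II play $A$. Player I wins if $A\notin\operatorname{dom}\varphi$ or $B\in X_{\varphi(A)}$. For a winning strategy $g$ of II, the set $\{\varphi\circ g=1\}\in\Delta$ would separate $X_0$ from $X_1$. So I wins.

Let $\theta_{k,0}$ and $\theta_{k,1}$ be the resulting contractions for $\varphi_k$ and $1-\varphi_k$. Let $\Sigma$ be the finite alphabet of pairs $(k,e)$. The *parity* of a word is the sum of its second components modulo $2$.

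For $\sigma\in\Sigma^{\mathbb N}$, the compositions $\theta_{\sigma_0}\circ\dots\circ\theta_{\sigma_m}$ converge to a constant $A_\sigma$. It depends continuously on $\sigma$ and satisfies $A_{a\sigma}=\theta_a(A_\sigma)$. The disjoint sets $E_i:=\{\sigma:A_\sigma\in X_i\}$ have the Baire property. Prefixing a word of parity $e$ maps $E_i$ into $E_{i+e}$, with indices modulo $2$.

Since the domains cover $\mathcal O$, every $\sigma$ has a letter $a$ with $a\sigma\in E_0\cup E_1$. Thus $E_0\cup E_1$ is nonmeager, and some $E_i$ is comeager in a cylinder $[u]$. Choose a letter $a$ such that $ua$ has odd parity. Then $E_{1-i}$ is comeager in $[uau]\subseteq[u]$, a contradiction. ∎

**Proof 5 for Theorem 4.5.** By (W2), choose a minimal $S\in\mathbf C\setminus\Delta$. By (W3) and gluing along clopen partitions, $S\not\le S^c$. Put $\Gamma=\{T:T\le S\}$. Minimality gives $\Delta_\Gamma\subseteq\Delta$, and (W1) gives the converse inclusion.

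A saturated algebra contains the clopen sets. By (W4), after complementing $S$ if necessary, $\check\Gamma$ has separation and $\Gamma$ does not. Fix disjoint $X_0,X_1\in\Gamma$ that no set in $\Delta$ separates.

*Step 1: open sets.* If some open set were not in $\Gamma$, then (W1) would make $S$, and hence $X_0$ and $X_1$, closed. This is impossible, since disjoint closed subsets of $\mathcal O$ are separated by a clopen set.

*Step 2: intersections.* If the intersection of two members were not in $\Gamma$, then (W1) would give $S=R_0\cup R_1$ with $R_i\in\check\Gamma$. Separate each $R_i$ from $S^c\in\check\Gamma$ by a set in $\Delta$. The union of these two sets is $S$, contradicting $S\notin\Delta$.

*Step 3: reduction.* Given $T_0,T_1\in\Gamma$, let I play $B$ and II play $A$. Player I wins if $A\notin T_0\cup T_1$, or if $A\in T_i$ and $B\in X_i$ for some $i$.

For a winning strategy $g$ of II, the sets $g^{-1}(T_i)^c\in\check\Gamma$ would be disjoint and would contain $X_i$. Separating them would separate $X_0$ from $X_1$. So I has a winning strategy $\theta$, and the sets $T_i\cap\theta^{-1}(X_i)$ reduce $T_0,T_1$.

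*Step 4: unions.* Suppose that the union of two members is not in $\Gamma$. By (W1) and Step 3, $S^c$ is a disjoint union of two members of $\Gamma$. So there is a total variable $f:\mathcal O\to\mathbb F_3$ that has fibres in $\Gamma$ and does not belong to $\Delta$. We will use the following immediate fact:

> (∗) A variable with fibres in $\Gamma$ is weakly in $\Delta$ on any set on which it takes at most two values.

Identify $\mathcal O^3$ with $\mathcal O$ entry by entry, and put $\mathbf f(A_0,A_1,A_2)=(f(A_0),f(A_1),f(A_2))$. Its fibres lie in $\Gamma$ by Step 2. Partition $\mathbb F_3^3$ into the three paraboloids

$$V_j:=\{v:v_2=v_0^2+v_1^2+j\},\qquad j\in\mathbb F_3 .$$

If $v,v+w,v-w\in V_j$, then $w_0^2+w_1^2=0$. This forces $w_0=w_1=0$, and then $w_2=0$. Thus three distinct points of $V_j$ never sum to zero. Consequently, some coordinate takes exactly two values on them.

We claim that $\mathbf f$ is weakly in $\Delta$ on $\mathbf f^{-1}(V_j)$. Let $g$ map continuously into this set, and put $G=\mathbf f\circ g$.

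For distinct $v,v',w\in V_j$, the variable $G$ is weakly in $\Delta$ on $G^{-1}\{v,v',w\}$. To see this, precompose with a continuous map into that set. By (∗), a coordinate with exactly two values on the triple then belongs to $\Delta$. On each fibre of this coordinate, at most two of the three points occur. So (∗) and saturation apply.

Now fix $v\ne v'$ and let $w$ vary. The sets $G^{-1}\{v,v',w\}$ cover $\mathcal O$, so Lemma B.1 separates $G^{-1}(v)$ from $G^{-1}(v')$ by a set in $\Delta$. This holds for every pair of fibres. Hence $G$ belongs to $\Delta$, proving the claim.

For each $j$, let I play $B$ and II play $\mathbf A=(A_0,A_1,A_2)$. Player I wins if

$$\mathbf f(\mathbf A)\notin V_j\qquad\text{or}\qquad f(B)=f(A_j)+1 .$$

Suppose II has a winning strategy $g$. By the claim, $h(B):=f(g(B)_j)+1$ belongs to $\Delta$. It differs from $f$ everywhere, so $f$ takes at most two values on each fibre of $h$. By (∗) and saturation, $f$ belongs to $\Delta$, a contradiction.

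Thus I has a winning strategy $\theta_j$ for each $j$. The contraction $(\theta_0,\theta_1,\theta_2)$ has a fixed point $\mathbf A$. For the index $j$ with $\mathbf f(\mathbf A)\in V_j$, we obtain $f(A_j)=f(A_j)+1$. This contradiction proves closure under unions. ∎

**Proof 6 for Proposition 4.6.** By (W1), algebras are linearly ordered by inclusion. The algebra $\{\emptyset,\mathcal O\}$ is null. The constant $C_0$ of Lemma 4.2 is uniform, so the union $\mathcal N$ of all null algebras is a null algebra. By Lemma 4.2, part 2, every $n$-bit variable weakly in $\mathcal N$ has size $O(\lg n)$.

We have $\mathcal N\ne\mathbf C$. Otherwise, let $\xi_n(Y)$ be the first $n$-bit string maximizing $|D(x\mid Y)|$. Lemma 4.2, part 1, with $A=Y$, would give $D\approx0$.

*Step 1: $\mathcal N$ glues along countable clopen partitions.* Consider the total variables that are weakly in $\mathcal N$ on the pieces of some such partition. They are the variables of an algebra. For one of them, apply Lemma 4.2, part 1, to its restrictions to the pieces, and include the partition in $Z$. A fixed program finds the index of the piece containing $A$ from $(Z,A,B)$. The size is therefore $O(\lg n)$, and the algebra lies in $\mathcal N$.

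*Step 2: a saturated subalgebra.* Let $\mathcal T$ consist of the sets $T\in\mathbf C$ such that $\mathcal N$ glues along $\{g^{-1}(T),g^{-1}(T)^c\}$ for every continuous $g$. An indicator function is constant on its own fibres, so $\mathcal T\subseteq\mathcal N$.

The following rule follows directly from the definitions. Suppose that $\mathcal N$ glues along $\mathcal P$, and along $g^{-1}\mathcal Q$ for every continuous $g$ with range in a piece of $\mathcal P$. Then $\mathcal N$ glues along $\mathcal Q$.

By induction, $\mathcal N$ glues along the partition generated by finitely many members of $\mathcal T$. It then glues along every coarser partition. Hence $\mathcal T$ is an algebra.

Now let $\mathcal P$ be a countable clopen partition or a finite partition into members of $\mathcal T$. Let a total variable $\rho$ be weakly in $\mathcal T$ on its pieces. The rule shows that $\mathcal N$ glues along the fibres of $\rho$. These hypotheses survive precomposition with continuous maps, so $\rho$ belongs to $\mathcal T$.

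Thus $\mathcal T$ is saturated. By Theorem 4.5, $\mathcal T=\Delta_\Gamma$ for a class $\Gamma$, and this algebra is null.

*Step 3: the $\Gamma$-counters are not null.* Suppose they are. Let $\mathcal E$ consist of the total variables that are weakly in $\mathcal N$ on each fibre of some $\Gamma$-counter. This family is closed under precomposition with continuous maps.

Let $\xi_1,\dots,\xi_M\in\mathcal E$ have counters $\kappa_1,\dots,\kappa_M$. Their sum $\kappa$ is a counter. On $\{\kappa=a\}$, the fibres of $(\kappa_1,\dots,\kappa_M)$ are cut out by the sets

$$\bigcap_i\{\kappa_i\ge a_i\}\in\Gamma,\qquad \sum_ia_i=a.$$

So this tuple is weakly in $\Delta_\Gamma=\mathcal T$ there. By Step 2, every function of $\xi_1,\dots,\xi_M$ is weakly in $\mathcal N$ on each fibre of $\kappa$. In particular, $\mathcal E$ consists of the variables of an algebra.

Suppose that $\zeta\in\mathcal E$ has $m$ bits and that its counter $\kappa$ has $t$ bits. Put $x=\zeta(A)$, $a=\kappa(A)$, and $Y=(Z,A,B)$. For a suitable $Z$, Lemma 4.2, part 1, bounds each of

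$$D(a\mid Y),\qquad D(a\mid x,Y),\qquad D(x\mid a,Y)$$

in absolute value by $O(\lg(m+t))$. For the last term, use the restrictions of $\zeta$ to the fibres of $\kappa$, indexed by $a$. Lemma 2.2 then gives $\|\zeta\|=O(\lg(m+t))$.

Fix an $n$-bit $\eta\in\mathcal E$ with a $t$-bit counter. Its iterate $\eta^N$ is a function of at most $N2^{Nn}$ variables of the form $\eta\circ g$. The sum of their counters has $O(N)$ bits, so $\|\eta^N\|=O(\lg N)$. By (4), $\eta$ is not a witness.

Therefore $\mathcal E$ is null and lies in $\mathcal N$. This says that $\mathcal N$ glues along the fibres of every $\Gamma$-counter. Indicators of sets in $\Gamma$ are counters, so $\Gamma\subseteq\mathcal T=\Delta_\Gamma$, a contradiction. ∎

**Proof 7 for Proposition 4.7.** The decoders $\psi_{p,n}$ of $K_\Gamma$ are weakly in $\Delta_\Gamma$, so they have size $O(\lg n)$. Lemma 4.2, part 1, gives (1). The same estimate holds for every $D_c:=D-cK_\Gamma$.

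We claim that $D_c$ cannot have witnesses of both signs among the $\Gamma$-counters. Suppose that $\kappa$ is a positive witness and $\lambda$ a negative one. Fix $Y$ computing the oracles for these witnesses, for (1), and for Lemma 4.3 applied to the pairs $(\kappa^N,\lambda^M)$. Constants may now depend on $Y$. With $x_N=\kappa^N(Y)$ and $y_M=\lambda^M(Y)$, there is $\delta>0$ such that

$$D_c(x_N\mid Y)\ge\delta N-O(\lg N),\qquad D_c(y_M\mid Y)\le-\delta M+O(\lg M).\tag{6}$$

By (1), $K_\Gamma(y_M\mid Y)$ grows at least linearly in $M$. By Lemma 2.2, its successive differences are $O(\lg M)$. Take the least $M$ for which it is at least $K_\Gamma(x_N\mid Y)$. Then $M=O(N)$, and the two complexities differ by $O(\lg N)$.

By Lemma 4.3, one of $K_\Gamma(x_N\mid y_M,Y)$ and $K_\Gamma(y_M\mid x_N,Y)$ is $O(\lg N)$. By Lemma 2.2, both are. Estimate (1) and Lemma 2.2 now give

$$D_c(x_N\mid Y)=D_c(y_M\mid Y)+O(\lg N).$$

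This contradicts (6) for large $N$ and proves the claim.

Let $P_\pm$ be the set of $c$ for which $D_c$ has a $\Gamma$-counter as a witness of sign $\pm$. These sets are disjoint by the claim. They are open because $K_\Gamma(x\mid A)=O(|x|+1)$. By (1), $P_+$ omits all sufficiently large $c$, and $P_-$ omits all sufficiently negative $c$. Since $\mathbb R$ is connected, some $c$ lies in neither set. For this $c$, the counters are null by Lemma 4.2.

Uniqueness holds because the $\Gamma$-counters are not null for $K_\Gamma$. ∎

## C Proofs for Sections 3.2 and 3.3

**Proof 8 for Theorem 3.4.** A summable family has countable support, so countable choice suffices to select representatives. The sum is a positive cocycle because the constants are uniform. For two selections, every stable family is null for the difference of the sums. By Proposition 4.6, this difference is equivalent to $0$. The recursion below therefore does not depend on any selection.

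Given $F$, we define the coefficients along the well-order of classes. Write

$$b_\Gamma:=\sum_{\Theta\subseteq\Gamma}c_\Theta,\qquad F_\Gamma:=F-\sum_{\Theta\subseteq\Gamma}c_\Theta K_\Theta ,$$

and fix $C$ with $|F(x\mid A)|\le C(|x|+1)$. We maintain three properties: $c_\Gamma\ge0$, $b_\Gamma\le C$, and the $\Gamma$-counters are null for $F_\Gamma$.

*The next coefficient.* Suppose these properties hold below $\Gamma$, and put $D=F-\sum_{\Theta\subsetneq\Gamma}c_\Theta K_\Theta$. For $\Lambda\subsetneq\Gamma$, the difference $F_\Lambda-D$ involves only classes strictly above $\Lambda$. So the $\Lambda$-counters are null for $D$.

Either $D\approx0$, or the class supplied by Proposition 4.6 contains $\Gamma$. In both cases, $\Delta_\Gamma$ is null for $D$. Proposition 4.7 now determines $c_\Gamma$.

*Its sign and size.* Fix $\Lambda\subsetneq\Gamma$, if there is one. Only countably many estimates are used below, so we can fix an oracle $Y$ on the cones of all of them. Put $x_n=\omega_n^\Gamma(Y)$ and $w_n=\omega_n^\Lambda(Y)$, and let $y_n$ be their bitwise sum modulo $2$.

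For each $\Theta\subseteq\Gamma$ with $c_\Theta\ne0$, Proposition 3.3 and Lemma 4.3 give $K_\Theta(x_n\mid Y)=n+o(n)$. Also $F_\Gamma(x_n\mid Y)=O(\lg n)$. By dominated convergence,

$$F(x_n\mid Y)=b_\Gamma n+o(n).\tag{7}$$

Thus $b_\Gamma\le C$. Positivity gives $F(x_n\mid Y)\ge F(x_n\mid x_n,Y)-O(\lg n)\ge-O(\lg n)$, so $b_\Gamma\ge0$.

Next let $\Theta\subseteq\Lambda$ with $c_\Theta\neq0$. We have $K_\Theta(w_n\mid Y)=n+o(n)$. By (K2), $K_\Gamma(w_n\mid Y)=o(n)$, and therefore

$$K_\Theta(x_n\mid w_n,Y)\ge K_\Gamma(x_n\mid w_n,Y)-o(n)\ge n-o(n).$$

So $(w_n,x_n)$, and hence $(y_n,w_n)$, has $K_\Theta$-complexity $2n+o(n)$ over $Y$. Since $y_n$ has length $n$, we obtain $K_\Theta(w_n\mid y_n,Y)=n+o(n)$. The $\Lambda$-counters are null for $F_\Lambda$, so

$$F(w_n\mid y_n,Y)=b_\Lambda n+o(n).\tag{8}$$

Given $y_n$, the strings $w_n$ and $x_n$ determine each other. Invariance and positivity yield

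$$F(w_n\mid y_n,Y)\le F(x_n\mid Y)+O(\lg n).$$

By (7) and (8), $b_\Lambda\le b_\Gamma$. Taking the supremum over $\Lambda$ gives $c_\Gamma\ge0$.

*Completion.* The recursion produces a summable family. For every $\Gamma$, the $\Gamma$-counters are null for $F-\sum_\Theta c_\Theta K_\Theta$. By Proposition 4.6, this cocycle is equivalent to $0$.

Suppose two different families represented $F$, and let $\Gamma$ be the least class at which they differ. The $\Gamma$-counters are null for the difference of the two sums and for all its terms above $\Gamma$. They would therefore be null for $K_\Gamma$, contradicting Lemma 4.3. ∎

**Proof 9 for Theorem 3.5.** Take $\Gamma$ from Proposition 4.6 and $c$ from Proposition 4.7. Then $c\ne0$, and the counters of every class contained in $\Gamma$ are null for $F-cK_\Gamma$. If this cocycle is not equivalent to $0$, Proposition 4.6 supplies a class $\Gamma'\supsetneq\Gamma$, and (1) gives the estimate.

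Conversely, in any representation of the stated form, the $\Gamma$-counters are null for $F-cK_\Gamma$, and $\Gamma$ is the least class whose counters are not null for $F$. This determines $\Gamma$ and $c$. ∎

**Proof 10 for Corollary 3.6.** Each $\mathbf\Sigma^0_\alpha$ is a class, whereas $\mathbf\Pi^0_\alpha$ lacks reduction [6, Section 22]. We also use Kuratowski's theorem [6, Theorem 22.18]: countably many $\mathbf\Delta^0_\beta$ sets can be made clopen in a finer Polish topology whose open sets lie in $\mathbf\Sigma^0_\beta$.

Let $\Gamma$ be a Borel class generated by $S$, and put $\Delta=\Delta_\Gamma$. This algebra is saturated. Indeed, by Proof 2, variables weakly in $\Delta$ extend to $\Gamma$-variables. Their fibres can be assembled by finite unions and intersections or, for a clopen partition, by pasting reductions to $S$.

Let $\alpha$ be least with $\mathbf\Sigma^0_\alpha\not\subseteq\Delta$. Given a total variable, call a set *good* if the variable is weakly in $\Delta$ on it. We prove by induction on $\beta\le\alpha$ that countable unions of good $\mathbf\Sigma^0_\beta$ sets are good. By precomposition, we may assume that the union is $\mathcal O$. For $\beta=1$, refine the cover to a clopen partition.

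For $\beta=\gamma+1$, cover $\mathcal O$ by good $\mathbf\Pi^0_\gamma$ sets $P_i$. Choose a finer Polish topology $\tau\subseteq\mathbf\Sigma^0_\gamma$ in which they are closed. The union $W$ of all good $\tau$-open sets is good, by induction and second countability. If $W\ne\mathcal O$, Baire's theorem gives a $\tau$-open $U$ with $\emptyset\ne U\setminus W\subseteq P_i$ for some $i$. Since $W\in\Delta$, saturation makes $U$ good, a contradiction.

For a limit $\beta$, call a set *low* if its Borel rank is below $\beta$. Cover $\mathcal O$ by good low sets $P_k$, and suppose that $X_0=\mathcal O$ is not good. Given a low set $X_k$ that is not good, choose a finer Polish topology $\tau_k$ in which $X_k$ is closed and whose open sets have ranks bounded below $\beta$. Fix a complete metric for it.

Cover $X_k\setminus P_k$ by countably many subsets whose ranks are bounded below $\beta$ and whose diameters are at most $2^{-k}$ in all metrics chosen so far. By induction, one of these sets is not good. Call it $X_{k+1}$.

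Points $A_k\in X_k$ converge in every $\tau_l$. All these limits agree, since the topologies refine that of $\mathcal O$. The limit lies in every $X_l$, and hence in no $P_l$. This contradiction completes the induction.

Applying the case $\beta=\alpha$ to indicator functions gives $\mathbf\Delta^0_\alpha\subseteq\Delta$. By (W1) and the choice of $\alpha$, the set $S$ lies in $\mathbf\Sigma^0_\alpha$ or $\mathbf\Pi^0_\alpha$. It is not in $\mathbf\Delta^0_\alpha$, so (W1) shows that it generates that family. Reduction forces $\Gamma=\mathbf\Sigma^0_\alpha$.

Finally, we use the standard description of Borel classes by jumps. A sequence of sets lies in $\mathbf\Sigma^0_{1+\alpha}$ exactly when, for some $Z$, membership of $A$ is uniformly computably enumerable in $(Z,A)^{(\alpha)}$. Jumps also preserve Turing reductions uniformly. Together with the extension property of Proof 2, this gives (K1) and (K2) for $K(x\mid A^{(\alpha)})$. Now apply Proposition 3.3 and Theorem 3.4. ∎

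**Proof 11 for Corollary 3.7.** We apply the argument of Hammer, Romashchenko, Shen, and Vereshchagin [3] to the representatives from Proof 2. For $\mathbf x=(x_1,\dots,x_m)$, put

$$k_I=K_\Gamma(x_I\mid Y),\qquad l_I=K_\Gamma(\mathbf x\mid x_I,Y).$$

Let $T$ be the set of tuples $\mathbf z$ with the same component lengths such that $Y\in N_{k_I}(z_I)$ and $(z_I,Y)\in N_{l_I}(\mathbf z)$ for all $I$. It contains $\mathbf x$, so (2) gives

$$\log_2|T|\ge K_\Gamma(\mathbf x\mid Y)-O^*(\lg n).$$

A uniformly distributed $\mathbf X\in T$ satisfies $H(X_I)\le k_I+1$ and $H(\mathbf X\mid X_I)\le l_I+1$. The chain rules for $H$ and $K_\Gamma$ now give $H(X_I)=k_I+O^*(\lg n)$. So the inequality holds for $K_\Gamma$, with a constant independent of $\Gamma$ and some oracle $Z_\Gamma$.

The functions $K_\Gamma(x\mid Z_\Gamma,A)$ are again representatives with uniform constants. They satisfy the inequality for all $A$, with a uniform error $O(\lg n)$. Apply Theorem 3.4 with these representatives and sum. ∎
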